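\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\phi\varphi
\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\iQ}{\iint_Q}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\CB}{\mathcal B}
\newcommand{\CD}{\mathcal D}
\newcommand{\CI}{\mathcal I}
\newcommand{\CK}{\mathcal K}
\newcommand{\CN}{\mathcal N}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CS}{\mathcal S}
\newcommand{\Jr}{\widehat{\mathcal J}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\ }

\title{\bf Second-order conditions without the separation property for the sparse control of Cahn--Hilliard systems with logarithmic potential}
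\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the sparse optimal control of a Cahn--Hilliard system with logarithmic potential and viscosity $\tau\ge0$ in dimension $d\le3$. The control acts through a relaxation law with coefficient $\gamma\ge0$. Colli, Sprekels and Tr\"oltzsch proved second-order sufficient conditions for $\tau>0$ and uniformly positive $\gamma$. We show that coercivity on their critical cone yields quadratic growth also if $\tau=0$ and the state touches the pure phases, under two hypotheses. First, the reference state is continuous and separated at almost every time; this is automatic for bounded data and uniformly positive $\gamma$. Second, it has an adjoint state that obeys a one-sided bound near the pure phases. This bound cannot be dropped in general: for $\tau=\gamma=0$ and every $d\le3$, we construct a stationary control with trivial critical cone that is not locally optimal even in $L^\infty$. For $\tau>0$ and bounded data, both hypotheses hold for every $\gamma\ge0$, and the conditions are necessary and sufficient for quadratic growth.
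\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded domain of class $C^2$. For $T>0$ we write $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$ and $\Sigma:=\partial\Omega\times(0,T)$. We consider the following problem.

\medskip\noindent{\bf (CP)} Minimize
\begin{equation}
\mathcal J(\phi,u):=\frac{b_1}2\iQ|\phi-\phi_Q|^2+\frac{b_2}2\int_\Omega|\phi(T)-\phi_\Omega|^2+\frac{b_3}2\iQ|u|^2+\kappa\,G(u),
\end{equation}
where $G(u):=\|u\|_{L^1(Q)}$, subject to
\begin{align}
&\dt\phi-\Delta\mu=0&&\text{in }Q,\label{ss1}\\
&\tau\dt\phi-\Delta\phi+f'(\phi)=\mu+w&&\text{in }Q,\label{ss2}\\
&\gamma\,\dt w+w=u&&\text{in }Q,\label{ss3}\\
&\partial_{\bf n}\mu=\partial_{\bf n}\phi=0&&\text{on }\Sigma,\\
&\phi(0)=\phi_0,\quad(\gamma w)(0)=\gamma w_0&&\text{in }\Omega,\label{ss5}
\end{align}
and to $u\in\Uad:=\{u\in L^2(Q):\underline u\le u\le\overline u\text{ a.e. in }Q\}$.

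\medskip
Here $\phi$ is the order parameter, $\mu$ is the chemical potential, and $\tau\ge0$ is the viscosity. The forcing $w$ follows the control with the relaxation time $\gamma(x)\ge0$. We call the system \emph{filtered} if $\operatorname{ess\,inf}\gamma>0$; for $\gamma\equiv0$ the control acts directly. The potential of main interest is
\begin{equation}\label{flog}
f_{\log}(s)=c_1\bigl((1+s)\ln(1+s)+(1-s)\ln(1-s)\bigr)-c_2s^2,\qquad c_1>0,\ c_2\ge0 .
\end{equation}

Casas, Ryll and Tr\"oltzsch \cite{CRT} derived second-order sufficient conditions on a small critical cone for sparse control of the FitzHugh--Nagumo system. Their method was carried over to singular Allen--Cahn systems in \cite{ST}. Colli, Sprekels and Tr\"oltzsch \cite[Thm.~4.8]{CST} treated {\bf (CP)} for $\tau>0$, a filtered system and bounded $\underline u,\overline u$, and they left the logarithmic case with $\tau=0$ open. Colli and Sprekels \cite{CS} then dealt with $\tau=0$, but for regular potentials only. These works rest on the twice continuous differentiability of the control-to-state operator. For singular potentials, this is obtained from the \emph{separation property}: all states stay uniformly away from $\pm1$.

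The aim of this paper is a second-order theory that requires neither property. Our results are the following.
\begin{enumerate}
\item Let $\tau\ge0$ and $\gamma\ge0$. Suppose that the state $\phi^*$ of a stationary control is continuous and separated at almost every time, and that an adjoint state $q$ satisfies
\begin{equation}\label{introH}
q\operatorname{sign}\phi^*\le o(1-|\phi^*|)\quad\text{as }|\phi^*|\to1 .
\end{equation}
Then coercivity on the critical cone gives quadratic growth for all admissible controls whose \emph{states} are uniformly close to $\phi^*$ (Theorem~\ref{main}). In the nonviscous filtered case with bounded data, including $d=3$, the assumption on $\phi^*$ is automatic and closeness in $L^2(Q)$ suffices (Corollary~\ref{nonvisc}).
\item Without \eqref{introH} this is false for $\tau=\gamma=0$, in every dimension $d\le3$ (Theorem~\ref{counter}).
\item For $\tau>0$, the theorem of \cite{CST} holds for every $\gamma\ge0$, and its conditions are also necessary for quadratic growth. If the system is filtered or the targets are bounded, the control bounds may be infinite, provided that the reference control is bounded (Corollary~\ref{visc}).
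\end{enumerate}
We do not decide whether \eqref{introH} can be dropped in the filtered case with $\tau=0$ and $d=3$. Also, if $\phi^*$ touches $\pm1$, the existence of an adjoint state is part of our hypothesis.

The main observation is that the Taylor remainder of the logarithm, multiplied by $1-|\phi^*|$, is dominated by the monotone term that is usually discarded in the continuous dependence estimate. The idea of combining an exact expansion of the cost with a one-sided bound on the adjoint state comes from the control of the elliptic obstacle problem; see Kunisch and Wachsmuth \cite{KW} and Christof and Wachsmuth \cite{CW}. The latter paper also constructs stationary points that are not minimizers. For optimality in neighborhoods of the state in semilinear problems, see \cite{BBS,CM}.

Section~2 treats the state system, and Section~3 provides a substitute for differentiability. Section~4 contains the optimality conditions and the counterexample.

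We write $\|\cdot\|$ for the norm of $L^2(Q)$ and set
\[
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad W:=\{z\in H^2(\Omega):\partial_{\bf n}z=0\},\quad V_0:=\Bigl\{z\in V:\int_\Omega z=0\Bigr\}.
\]
The inner product of $H$ is $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V^*$ and $V$. Let $\CN$ be the inverse of $-\Delta$ with Neumann conditions on elements of mean zero. Let $X$ be the completion of $V_0$ for the inner product $(y,z)_X:=(y,(\tau+\CN)z)$. Its norm is equivalent to that of $H$ if $\tau>0$, and to that of $V^*$ if $\tau=0$. In both cases,
\begin{equation}\label{interp}
\|z\|_H^2\le\|z\|_X\|\nabla z\|_H\quad\text{for }z\in V_0 .
\end{equation}
Constants $C$ may depend on the data and on the reference control, state and adjoint state.

\section{General assumptions and the state system}

The following assumptions are in force throughout.
\begin{description}
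\item[(A1)] $f=f_1+f_2$, where $f_1\in C^3(-1,1)$ is convex, and $\beta:=f_1'$ satisfies $\beta(0)=0$ and $\beta(s)\to\pm\infty$ as $s\to\pm1$. Moreover, $f_2\in C^3(\R)$ and $f_2''$ is bounded.
\item[(A2)] $\tau\ge0$, $0\le\gamma\in L^\infty(\Omega)$, $w_0\in H$, $\phi_0\in W$ and $\max_{\overline\Omega}|\phi_0|<1$. If $\tau=0$ and the system is filtered, then also $\Delta\phi_0+w_0\in V$.
\item[(A3)] $b_1,b_2,\kappa\ge0$, $b_3>0$, $\phi_Q\in L^2(Q)$ and $\phi_\Omega\in H$. The bounds $\underline u,\overline u:Q\to[-\infty,\infty]$ are measurable, and $\Uad\ne\emptyset$.
\end{description}
For $f=f_{\log}$ we take $f_2(s)=-c_2s^2$. Where $\gamma>0$, we have
\[
w=w_0e^{-t/\gamma}+\CB u,\qquad(\CB u)(t):=\frac1\gamma\int_0^te^{-(t-t')/\gamma}u(t')\,dt',
\]
and where $\gamma=0$, we have $w=\CB u:=u$. The operator $\CB$ has norm at most one on $L^2(Q)$ and on $L^\infty(Q)$.

A \emph{solution} to \eqref{ss1}--\eqref{ss5} is required to satisfy
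\[
\phi\in H^1(0,T;V^*)\cap L^2(0,T;W),\quad\mu\in L^2(0,T;V),\quad|\phi|<1\text{ a.e.},\quad\tau\dt\phi,\ \beta(\phi)\in L^2(Q),
\]
where \eqref{ss1} and the boundary condition for $\mu$ are understood weakly. Solutions are unique by Lemma~\ref{stab} below. We denote by $\dom\CS$ the set of all $u\in L^2(Q)$ that have a solution, and we put $\CS(u):=\phi$ and $\Jr(u):=\mathcal J(\CS(u),u)$. We call a state $\phi$ \emph{regular} if $\phi\in C^0(\overline Q)$ and the relatively open set
\[
\CI(\phi):=\{t\in[0,T]:\max\nolimits_{\overline\Omega}|\phi(\cdot,t)|<1\}
\]
has full measure. It is \emph{separated} if, in addition, $\CI(\phi)=[0,T]$.

\begin{theorem}\label{state}
\begin{enumerate}
\item[\rm(i)] If $\tau>0$ or the system is filtered, then $\dom\CS=L^2(Q)$. In the filtered case, $\CS$ maps bounded subsets of $L^2(Q)$ into relatively compact subsets of $C^0(\overline Q)$.
\item[\rm(ii)] Let $\tau>0$ and $w_0\in L^\infty(\Omega)$, with arbitrary $\gamma\ge0$. Then $\CS$ maps bounded subsets of $L^\infty(Q)$ into relatively compact subsets of $C^0(\overline Q)$ that consist of separated states.
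\item[\rm(iii)] Let $\tau=0$, let the system be filtered, and let $u$ and $w_0$ be bounded. Then $\CS(u)$ is regular. It is separated if $d\le2$ and $f=f_{\log}$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) follow known arguments; compare \cite[Thm.~2.2]{CST}, \cite[Thm.~2.1]{CS} and, for $d\le2$, \cite{MZ,GGM,CGRS}. The point of (ii) is that no time derivative of $w$ is used.

\begin{proof}
Let $m\in(-1,1)$ be the mean value of $\phi_0$, and let $T_n$ be the projection of $\R$ onto $[-1+\frac1n,1-\frac1n]$. We replace $\beta$ by the monotone Lipschitz function $\beta_n(s):=\beta(T_ns)+n(s-T_ns)$, with $n$ so large that $\beta_n(\phi_0)=\beta(\phi_0)$. The resulting problem has a unique solution $(\phi_n,\mu_n)$, and $\phi_n(t)$ has mean value $m$.

\step{Proof of (i)}
Fix $\delta_0>0$ with $|m|+\delta_0<1$. Distinguishing whether $|s|\ge|m|+\delta_0$ or not, we obtain $\beta_n(s)(s-m)\ge\delta_0|\beta_n(s)|-C$, as in \cite{MZ}. Testing \eqref{ss1} by $\CN(\phi_n-m)$ and \eqref{ss2} by $\phi_n-m$ therefore bounds $\phi_n-m$ in $L^\infty(0,T;X)\cap L^2(0,T;V)$.

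If $\tau>0$, testing by $\CN\dt\phi_n$ and $\dt\phi_n$ bounds $\phi_n$ in $H^1(0,T;H)\cap L^\infty(0,T;V)$ in terms of $\|w\|$. If the system is filtered, the same test functions in the time-differentiated equations give
\[
\frac12\frac d{dt}\|\dt\phi_n\|_X^2+\|\nabla\dt\phi_n\|_H^2\le\|\dt w\|_H^2+C\|\dt\phi_n\|_H^2 ,
\]
which is justified as usual by a Galerkin scheme. Since $(\tau+\CN)\dt\phi_n(0)$ is the mean-free part of $\Delta\phi_0-f'(\phi_0)+w_0$, {\bf (A2)} bounds $\|\dt\phi_n(0)\|_X$. By \eqref{interp} and Gronwall's lemma, $\dt\phi_n$ is bounded in $L^\infty(0,T;X)\cap L^2(0,T;V)$.

In both cases $\phi_n$ is bounded in $L^\infty(0,T;H)$, and $\|\nabla\mu_n\|_H\le\|\dt\phi_n\|_X$. We test \eqref{ss2} at a fixed time by $\phi_n-m$, by $1$ and by $\beta_n(\phi_n)$, in this order. With elliptic regularity, this yields
\[
\|\mu_n\|_V+\|\beta_n(\phi_n)\|_H+\|\phi_n\|_W\le C\bigl(1+\|\dt\phi_n\|_X+\|w\|_H\bigr)\quad\text{a.e. in }(0,T).
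\]
Along a subsequence, $\phi_n\to\phi$ a.e. in $Q$. Fatou's lemma, applied to $|\beta_n(\phi_n)|^2$, gives $|\phi|<1$ a.e. Hence $\beta_n(\phi_n)\rightharpoonup\beta(\phi)$ in $L^2(Q)$, and the limit is a solution. In the filtered case, $\phi$ is bounded in terms of $\|u\|$ in $H^1(0,T;V)\cap L^\infty(0,T;W)$. This space is compactly embedded in $C^0(\overline Q)$ by \cite[Sect.~8, Cor.~4]{Simon}.

\step{Proof of (ii)}
Let $\CK:=(I-\tau\Delta)^{-1}$ with Neumann conditions. Then $\CK1=1$, and there is $k_0>0$ with
\begin{equation}\label{kernel}
\CK z\ge k_0\int_\Omega z\quad\text{for all }0\le z\in H .
\end{equation}
Indeed, $\CK=\int_0^\infty e^{-t}e^{\tau t\Delta}\,dt$, and the Neumann heat kernel is nonnegative and tends uniformly to $1/|\Omega|$ as $t\to\infty$. The equations give $\mu_n=\CK(-\Delta\phi_n+\beta_n(\phi_n)+f_2'(\phi_n)-w)$. Since $-\tau\CK\Delta=I-\CK$ on $W$, we find
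\begin{equation}\label{nonlocal}
\tau\dt\phi_n-\Delta\phi_n+\beta_n(\phi_n)=\CK\beta_n(\phi_n)+F_n,\qquad F_n:=(I-\CK)\bigl(\tfrac1\tau\phi_n+w-f_2'(\phi_n)\bigr).
\end{equation}
This is a heat equation with a perturbation that is Lipschitz on both $H$ and $L^\infty(\Omega)$. Thus $K_n:=\|\beta_n(\phi_n)\|_{L^\infty(Q)}$ is finite. From $|s|\le1+|\beta_n(s)|/n$ we get $|F_n|\le C(1+K_n/n)$.

Put $m':=(1+|m|)/2$ and $A_t:=\{\phi_n(t)\le m'\}$. Then $(m'-m)|\Omega|\le|A_t|^{1/2}\|m'-\phi_n(t)\|_H$, so $k_0|A_t|\ge\nu$ with some $\nu\in(0,1)$ independent of $n$ and $t$. For large $n$, \eqref{kernel} with $z=K_n-\beta_n(\phi_n(t))$ gives
\[
K_n-\CK\beta_n(\phi_n)\ge\nu\bigl(K_n-\beta(m')\bigr).
\]
Together with the symmetric argument, we have $|\CK\beta_n(\phi_n)|\le(1-\nu)K_n+C$.

Let $M_n$ be the larger of $\|\beta(\phi_0)\|_{L^\infty(\Omega)}$ and the $L^\infty(Q)$ norm of the right-hand side of \eqref{nonlocal}. Let $a$ be the largest number with $\beta_n(a)=M_n$. Testing \eqref{nonlocal} by $(\phi_n-a)^+$ shows that $\phi_n\le a$, and the lower bound is analogous. Hence
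\[
K_n\le M_n\le(1-\nu+C/n)K_n+C,
\]
so that $K_n\le C$ for large $n$. For such $n$, the values of $\phi_n$ lie in a fixed compact subset of $(-1,1)$, and $\phi_n$ solves the original problem. Finally, $\tau\dt\phi-\Delta\phi$ is bounded in $L^\infty(Q)$ and $\phi_0\in C^{1/2}(\overline\Omega)$. The states are therefore uniformly H\"older continuous.

\step{Proof of (iii)}
By \eqref{ss1}, $\mu\in L^2(0,T;W)$. Hence, for a.e.\ $t$,
\[
-\Delta\phi+\beta(\phi)=g:=\mu+w-f_2'(\phi)\in L^\infty(\Omega).
\]
Testing by $(\phi-a)^+$ and $(\phi+a)^-$ with $a$ close to $1$ shows that $t\in\CI(\phi)$.

Now let $d\le2$ and $f=f_{\log}$. As $\mu\in L^\infty(0,T;V)$, we have $\|g\|_{L^p(\Omega)}\le C\sqrt p$ for $p\ge2$. Testing by $|\beta(\phi)|^{p-2}\beta(\phi)$ gives the same bound for $\beta(\phi)$. Summing the exponential series, we get $\int_\Omega(1-|\phi(t)|)^{-4}\le C$ for a.e.\ $t$, and by Fatou's lemma for all $t$. Since $\phi(t)\in C^{1/2}(\overline\Omega)$, the integral would diverge if $|\phi(t)|$ attained the value $1$.
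\end{proof}

For $a,s\in(-1,1)$ we introduce
\[
E(a,s):=(\beta(s)-\beta(a))(s-a)\ge0,\qquad R(a,s):=f'(s)-f'(a)-f''(a)(s-a).
\]

\begin{lemma}\label{stab}
Let $\phi,\phi^*$ be states for the controls $u,u^*$, and put $y:=\phi-\phi^*$ and $h:=u-u^*$. For $z\in V_0$ and a.e.\ in $(0,T)$,
\begin{equation}\label{diff}
\langle\dt y,(\tau+\CN)z\rangle+(\nabla y,\nabla z)+(f'(\phi)-f'(\phi^*),z)=(\CB h,z).
\end{equation}
Moreover, for all $t\in[0,T]$,
\begin{gather}
\frac12\|y(t)\|_X^2+\iint_{Q_t}\bigl(|\nabla y|^2+E(\phi^*,\phi)\bigr)=\iint_{Q_t}\bigl(\CB h-f_2'(\phi)+f_2'(\phi^*)\bigr)y,\label{energy}\\
\|y\|_{L^\infty(0,T;X)}^2+\|y\|^2_{L^2(0,T;V)}+\iQ E(\phi^*,\phi)\le C\|h\|^2 .\label{lip}
\end{gather}
\end{lemma}

\begin{proof}
Test the differences of \eqref{ss1} and \eqref{ss2} by $\CN z$ and $z$, respectively, and add. This gives \eqref{diff}. Since $y$ has mean zero, we may take $z=y$, which gives \eqref{energy}. Then \eqref{lip} follows from \eqref{interp} and Gronwall's lemma.
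\end{proof}

\section{Difference quotients of the control-to-state operator}

From now on, $u^*\in\dom\CS$ is a control with a regular state $\phi^*$, and $\CI:=\CI(\phi^*)$. A \emph{variation with direction} $h\in L^2(Q)$ is a sequence
\[
u_k=u^*+\theta_kh_k\in\dom\CS,\qquad0<\theta_k\to0,\qquad h_k\rightharpoonup h\ \text{ in }L^2(Q).
\]
We associate with it
\[
\phi_k:=\CS(u_k),\qquad\xi_k:=(\phi_k-\phi^*)/\theta_k,\qquad e_k:=E(\phi^*,\phi_k)/\theta_k^2 .
\]
Let $\CD(h)$ be the set of all $L^2(Q)$ limits of sequences $\xi_k$ that arise from variations with direction $h$.

\begin{theorem}\label{quot}
\begin{enumerate}
\item[\rm(i)] Every variation has a subsequence along which $\xi_k\to\xi$ strongly in $L^2(0,T;L^4(\Omega))$ and a.e.\ in $Q$, and $\xi_k(t)\rightharpoonup\xi(t)$ in $X$ for all $t\in\CI$. We call such a variation \emph{convergent}.
\item[\rm(ii)] Every $\xi\in\CD(h)$ belongs to $L^2(0,T;V_0)\cap L^\infty(0,T;X)\cap C^0(\CI;X)$. It satisfies $\xi(0)=0$, $\beta'(\phi^*)\xi^2\in L^1(Q)$, and
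\begin{gather}
\frac d{dt}(\xi,z)_X+(\nabla\xi,\nabla z)+(f''(\phi^*)\xi,z)=(\CB h,z)\quad\text{in }\CI,\text{ for all }z\in V_0,\label{lin}\\
\frac12\|\xi(t)\|_X^2+\iint_{Q_t}\bigl(|\nabla\xi|^2+f''(\phi^*)\xi^2\bigr)\le\iint_{Q_t}\xi\,\CB h\quad\text{for }t\in\CI.\label{linen}
\end{gather}
\item[\rm(iii)] Two convergent variations with the same $\theta_k$ and the same direction have the same limit. In particular, $\CD(0)=\{0\}$.
\item[\rm(iv)] If $\phi^*$ is separated, the limit of a convergent variation is the unique solution $\xi^h$ to \eqref{lin} with $\xi^h(0)=0$. Moreover, $e_k\to\beta'(\phi^*)|\xi^h|^2$ in $L^1(Q)$ and $\xi_k(T)\to\xi^h(T)$ in $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{lip} and \eqref{interp}, $\xi_k$ is bounded in $L^\infty(0,T;X)\cap L^2(0,T;V)\cap L^4(0,T;H)$, and $e_k$ is bounded in $L^1(Q)$.

\step{Proof of (i) and (ii)}
Let $J\subset\CI$ be a compact interval, and choose $\delta>0$ with $|\phi^*|\le1-2\delta$ on $\overline\Omega\times J$. On this cylinder we split
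\[
(f'(\phi_k)-f'(\phi^*))/\theta_k=\sigma_k^1+\sigma_k^2,
\]
where $\sigma_k^1$ is the part on $\{|\phi_k-\phi^*|\le\delta\}$ and $\sigma_k^2$ is the part on the complement. Then
\begin{equation}\label{split}
|\sigma_k^1|\le C_\delta|\xi_k|,\qquad|\sigma_k^2|\le\delta^{-1}\theta_k(e_k+C\xi_k^2).
\end{equation}
Since $W\subset L^\infty(\Omega)$, \eqref{diff} shows that $\dt(\tau+\CN)\xi_k$ is bounded in $L^1(J;(W\cap V_0)^*)$. As $(\tau+\CN)\xi_k$ is bounded in $L^2(J;V_0)$, it is relatively compact in $L^2(J;H)$ by the Aubin--Lions--Simon lemma \cite[Sect.~8, Cor.~4]{Simon}. Ehrling's lemma gives
\[
\|z\|_H\le\eps\|z\|_V+C_\eps\|(\tau+\CN)z\|_H\quad\text{for }z\in V_0,\ \eps>0,
\]
so $\xi_k$ is relatively compact in $L^2(J;H)$ as well.

Now $\CI$ has full measure, and $\xi_k$ is bounded in $L^4(0,T;H)$. A diagonal subsequence therefore converges to some $\xi$ in $L^2(Q)$ and a.e. By interpolation with $L^2(0,T;V)$, it converges in $L^2(0,T;L^4(\Omega))$.

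By \eqref{split}, $\sigma_k^1\to f''(\phi^*)\xi$ in $L^2(\Omega\times J)$ and $\sigma_k^2\to0$ in $L^1(\Omega\times J)$. Thus \eqref{lin} holds on $J$ for $z\in W\cap V_0$, and by density for $z\in V_0$. It is a linear parabolic equation with pivot space $X$, so $\xi\in C^0(J;X)$ and the energy identity holds on $J$. For $z\in W\cap V_0$, the functions $(\xi_k,z)_X$ are equicontinuous on $J$, again by \eqref{diff} and \eqref{split}. Hence $\xi_k(t)\rightharpoonup\xi(t)$ in $X$ for all $t\in J$. In particular, $\xi(0)=0$.

Finally, $e_k\to\beta'(\phi^*)\xi^2$ a.e. We divide \eqref{energy} by $\theta_k^2$. The right-hand side converges to $\iint_{Q_t}(\CB h-f_2''(\phi^*)\xi)\xi$. Lower semicontinuity and Fatou's lemma give $\beta'(\phi^*)\xi^2\in L^1(Q)$ and \eqref{linen}.

\step{Proof of (iii)}
Apply \eqref{energy} to the two states, drop $E$, and divide by $\theta_k^2$. The term with $\CB$ tends to zero, being the product of a weak null sequence and a strongly convergent one. The difference $\tilde\xi$ of the two limits thus satisfies
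\[
\frac12\|\tilde\xi(t)\|_X^2+\iint_{Q_t}|\nabla\tilde\xi|^2\le C\iint_{Q_t}\tilde\xi^2\quad\text{for a.e. }t .
\]
By \eqref{interp} and Gronwall's lemma, $\tilde\xi=0$.

\step{Proof of (iv)}
Here we may take $J=[0,T]$. So $\xi=\xi^h$, and \eqref{linen} is an equality at $t=T$. Each of the three terms on the left of \eqref{energy}, divided by $\theta_k^2$, is lower semicontinuous, and their sum converges to the sum of the limit terms. Hence each term converges. This gives the strong convergence of $\xi_k(T)$, and that of $e_k$ by Scheff\'e's lemma.
\end{proof}

\section{The optimal control problem}

We now also assume that $u^*\in\Uad$.

\subsection{The adjoint system}

As in \cite{CST}, the formal adjoint system is
\begin{gather*}
-\dt(p+\tau q)-\Delta q+f''(\phi^*)q=g_Q,\qquad-\Delta p=q,\qquad-\gamma\dt r+r=q\quad\text{in }Q,\\
\partial_{\bf n}p=\partial_{\bf n}q=0\ \text{ on }\Sigma,\qquad(p+\tau q)(T)=g_\Omega,\qquad(\gamma r)(T)=0,
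\end{gather*}
where $g_Q:=b_1(\phi^*-\phi_Q)$ and $g_\Omega:=b_2(\phi^*(T)-\phi_\Omega)$. We call $q$ an \emph{adjoint state} if
\[
q\in L^2(0,T;V_0)\cap L^\infty(0,T;H),\qquad f''(\phi^*)q\in L^1(Q),
\]
and if
\begin{equation}\label{adj}
\int_0^T\langle\dt z,(\tau+\CN)q\rangle+\iQ\bigl(\nabla z\cdot\nabla q+f''(\phi^*)zq\bigr)=\iQ g_Qz+(g_\Omega,z(T))
\end{equation}
for all $z\in H^1(0,T;V^*)\cap L^2(0,T;V_0)\cap L^\infty(Q)$ with $z(0)=0$. We then put $r:=\CB^*q$.

\begin{lemma}\label{adjex}
Let $\phi^*$ be separated. If $\tau>0$ or $g_\Omega\in W$, then there is exactly one adjoint state. It is bounded if $\tau>0$ and $\phi_Q,\phi_\Omega$ are bounded.
\end{lemma}

\begin{proof}
Since $f''(\phi^*)$ is bounded, \eqref{adj} is a standard backward parabolic problem with pivot space $X$. It has a unique solution $q\in L^2(0,T;V_0)\cap C^0([0,T];X)$.

If $\tau>0$, then $q\in C^0([0,T];H)$. Applying $I-\CK$ and using $(I-\CK)(\tau+\CN)q=\tau q$, we obtain
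\[
-\tau\dt q-\Delta q=(I-\CK)\bigl(g_Q-f''(\phi^*)q+\tfrac1\tau q\bigr),\qquad\tau q(T)=(I-\CK)g_\Omega .
\]
This is a heat equation perturbed by operators that are bounded on $H$ and on $L^\infty(\Omega)$. So bounded data give a bounded solution.

If $\tau=0$, then $q=-\Delta p$, where $-\dt p+\Delta^2p-f''(\phi^*)\Delta p=g_Q$ and $p(T)=g_\Omega$. The square of the Neumann Laplacian is selfadjoint with form domain $W$, and $f''(\phi^*)\Delta$ is bounded from $W$ to $H$. For $g_\Omega\in W$ we thus have $p\in C^0([0,T];W)$.
\end{proof}

\subsection{First-order conditions and expansion of the cost}

Fix an adjoint state $q$. For $h\in L^2(Q)$ let
\begin{align*}
\ell(h)&:=\iQ(r+b_3u^*)h+\kappa\bigl(G(u^*+h)-G(u^*)\bigr),\\
\ell'(h)&:=\iQ(r+b_3u^*)h+\kappa\iint_{\{u^*\ne0\}}h\operatorname{sign}u^*+\kappa\iint_{\{u^*=0\}}|h| .
\end{align*}
Both functionals are convex and continuous, and $\ell(\theta h)\ge\theta\ell'(h)$ for $\theta>0$. We call $u^*$ \emph{stationary} if $\ell(u-u^*)\ge0$ for all $u\in\Uad$. By convex calculus, this is the first-order condition of \cite{CST}: there is $\lambda^*\in\partial G(u^*)$ with
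\[
\iQ(r+b_3u^*+\kappa\lambda^*)(u-u^*)\ge0\quad\text{for all }u\in\Uad .
\]
The cone of feasible directions and the critical cone are those of \cite{CRT,CST}:
\begin{align*}
C(u^*)&:=\{h\in L^2(Q):h\ge0\text{ where }u^*=\underline u,\ h\le0\text{ where }u^*=\overline u\},\\
C_{u^*}&:=\{h\in C(u^*):\ell'(h)=0\}.
\end{align*}

\begin{lemma}\label{cone}
Let $u^*$ be stationary. Then $\ell'\ge0$ on $C(u^*)$. For every $h\in C_{u^*}$ there are $h^\theta$, $\theta>0$, with $u^*+\theta h^\theta\in\Uad$, $\ell(\theta h^\theta)=0$, and $h^\theta\to h$ in $L^2(Q)$ as $\theta\to0$.
\end{lemma}

\begin{proof}
For $h\in C(u^*)$, set $h^\theta:=h$ where $\underline u\le u^*+\theta h\le\overline u$ and $u^*(u^*+\theta h)\ge0$, and $h^\theta:=0$ elsewhere. Then $h^\theta\to h$ by dominated convergence, and $0\le\ell(\theta h^\theta)=\theta\ell'(h^\theta)$. Hence $\ell'(h)\ge0$. Moreover, $\ell'(h)=\ell'(h^\theta)+\ell'(h-h^\theta)$, where both summands are nonnegative. If $h\in C_{u^*}$, both vanish.
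\end{proof}

\begin{lemma}\label{expand}
For $u=u^*+h\in\dom\CS$, $\phi=\CS(u)$ and $y=\phi-\phi^*$, we have
\begin{equation}\label{exp}
\Jr(u)-\Jr(u^*)=\ell(h)+\frac{b_3}2\|h\|^2+\frac{b_1}2\|y\|^2+\frac{b_2}2\|y(T)\|_H^2-\iQ q\,R(\phi^*,\phi).
\end{equation}
\end{lemma}

\begin{proof}
Take $z=q(t)$ in \eqref{diff} and $z=y$ in \eqref{adj}. All terms are integrable, since $|y|\le2$ and $f'(\phi),f'(\phi^*)\in L^2(Q)$. Subtraction gives
\[
\iQ g_Qy+(g_\Omega,y(T))=\iQ rh-\iQ q\,R(\phi^*,\phi).
\]
It remains to expand the squares in $\mathcal J$.
\end{proof}

\subsection{Second-order sufficient optimality conditions}

Our hypothesis on the adjoint state is the following.
\begin{description}
\item[(H)] Either $\phi^*$ is separated, or $f=f_{\log}$ and for every $\eps>0$ there is $\delta>0$ with
\[
q\operatorname{sign}\phi^*\le\eps(1-|\phi^*|)\quad\text{a.e. in }\{|\phi^*|>1-\delta\}.
\]
\end{description}
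For $f=f_{\log}$ it holds, in particular, if $q\phi^*\le0$ near the set $\{|\phi^*|=1\}$. Two optional conditions will enlarge the neighborhood of optimality.
\begin{description}
\item[(B)] $\phi^*$ is separated and $q\in L^\infty(Q)$.
\item[(C)] $\Uad\subset\dom\CS$, and $\CS$ maps $L^2(Q)$-bounded subsets of $\Uad$ into relatively compact subsets of $C^0(\overline Q)$.
\end{description}

\begin{lemma}\label{pointwise}
If {\bf (H)} holds, then for every $\eps>0$ there are $\delta_\eps,C_\eps>0$ such that, a.e.\ in $Q$,
\begin{equation}\label{key}
q\,R(\phi^*,s)\le\eps E(\phi^*,s)+C_\eps|q|(s-\phi^*)^2\quad\text{if }|s|<1,\ |s-\phi^*|\le\delta_\eps .
\end{equation}
If {\bf (B)} holds, then, a.e.\ in $Q$,
\begin{equation}\label{keyB}
|q\,R(\phi^*,s)|\le C\bigl(E(\phi^*,s)+(s-\phi^*)^2\bigr)\quad\text{for all }s\in(-1,1).
\end{equation}
\end{lemma}

\begin{proof}
Write $a=\phi^*(x,t)$, and let $0<\delta\le\frac12$. If $|a|\le1-\delta$ and $|s-a|\le\delta/2$, then $|R(a,s)|\le C_\delta(s-a)^2$ by Taylor's theorem. If $|a|\le1-\delta$ and $|s-a|>\delta/2$, then
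\[
|R(a,s)|\le|\beta(s)-\beta(a)|+C_\delta|s-a|\le\tfrac2\delta\bigl(E(a,s)+C_\delta(s-a)^2\bigr).
\]
This proves \eqref{keyB}, as well as \eqref{key} for separated $\phi^*$.

Now let $f=f_{\log}$, take $\delta\le\frac12$ from {\bf (H)}, and put $\delta_\eps:=\delta/2$. By symmetry, it remains to treat $a>1-\delta$; then $s>0$. We write
\begin{equation}\label{pi}
f'(s)=-c_1\ln(1-s)+\pi(s),\qquad\pi(s):=c_1\ln(1+s)-2c_2s .
\end{equation}
With $\sigma:=(1-s)/(1-a)>0$, we have
\[
|R(a,s)-c_1(\sigma-1-\ln\sigma)|\le C(s-a)^2,\qquad E(a,s)\ge c_1(1-a)(\sigma-1)\ln\sigma .
\]
Since $\sigma\ln\sigma-\sigma+1\ge0$, it holds that $0\le\sigma-1-\ln\sigma\le(\sigma-1)\ln\sigma$. The bound $q\le\eps(1-a)$ now gives \eqref{key}.
\end{proof}

Under {\bf (H)} we define, for $\xi\in\CD(h)$,
\begin{equation}\label{form}
\CQ(h,\xi):=b_3\|h\|^2+\iQ\bigl(b_1-f'''(\phi^*)q\bigr)\xi^2+b_2\|\xi(T)\|_H^2 .
\end{equation}
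The last term is omitted if $b_2=0$ or $T\notin\CI$; otherwise it is read as $+\infty$ if $\xi(T)\notin H$. Dividing \eqref{key} by $(s-\phi^*)^2$ and letting $s\to\phi^*$, we see that
\[
\tfrac12f'''(\phi^*)q\le\eps\beta'(\phi^*)+C_\eps|q| .
\]
By Theorem~\ref{quot}, the positive part of $f'''(\phi^*)q\,\xi^2$ is therefore integrable. So $\CQ(h,\xi)\in(-\infty,+\infty]$ is well defined. In the setting of \cite{CST}, $\CD(h)=\{\xi^h\}$, and \eqref{form} is the second derivative computed there.

\begin{lemma}\label{limit}
Consider a convergent variation with limit $\xi$. If {\bf (H)} holds and $\phi_k\to\phi^*$ in $L^\infty(Q)$, then
\begin{equation}\label{limsup}
\limsup_{k\to\infty}\frac2{\theta_k^2}\iQ q\,R(\phi^*,\phi_k)\le\iQ f'''(\phi^*)q\,\xi^2 .
\end{equation}
If $-q$ satisfies {\bf (H)} as well, then the limit exists and equality holds. The same is true under {\bf (B)}, without assuming uniform convergence.
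\end{lemma}

\begin{proof}
Put $R_k:=R(\phi^*,\phi_k)/\theta_k^2$. Then $R_k\to\frac12f'''(\phi^*)\xi^2$ a.e. Since $q\in L^\infty(0,T;H)$, we also have $|q|\xi_k^2\to|q|\xi^2$ in $L^1(Q)$. For fixed $\eps$ and large $k$, the function $\eps e_k+C_\eps|q|\xi_k^2-qR_k$ is nonnegative by \eqref{key}. Fatou's lemma gives
\[
\limsup_{k\to\infty}\iQ qR_k\le\eps\sup_k\iQ e_k+\frac12\iQ f'''(\phi^*)q\,\xi^2 ,
\]
and we let $\eps\to0$. For the second claim we repeat the argument with $-q$. Under {\bf (B)}, $|qR_k|\le C(e_k+\xi_k^2)$ by \eqref{keyB}. This majorant converges in $L^1(Q)$ by Theorem~\ref{quot}(iv), so dominated convergence applies.
\end{proof}

We can now prove the main result.

\begin{theorem}[Second-order sufficient condition]\label{main}
Suppose that {\bf (A1)}--{\bf (A3)} hold. Let $u^*\in\Uad\cap\dom\CS$ have a regular state $\phi^*$ and an adjoint state $q$ satisfying {\bf (H)}. Assume that $u^*$ is stationary and that
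\begin{equation}\label{coerc}
\CQ(h,\xi)>0\quad\text{for all }h\in C_{u^*}\setminus\{0\}\text{ and }\xi\in\CD(h).
\end{equation}
Then there are $\eps,\zeta>0$ such that
\begin{equation}\label{growth}
\Jr(u)\ge\Jr(u^*)+\zeta\|u-u^*\|^2
\end{equation}
for all $u\in\Uad\cap\dom\CS$ with $\|\CS(u)-\phi^*\|_{L^\infty(Q)}<\eps$. If {\bf (B)} or {\bf (C)} holds, then $\|\CS(u)-\phi^*\|<\eps$ suffices; in particular, $u^*$ is then locally optimal in the sense of $L^2(Q)$.
\end{theorem}

By Theorem~\ref{quot}(ii), it is enough to check \eqref{coerc} on the solutions to \eqref{lin}--\eqref{linen}.

\begin{proof}
Assume the contrary. Then there are $u_k\in\Uad\cap\dom\CS$ with
\begin{equation}\label{contra}
\Jr(u_k)<\Jr(u^*)+\theta_k^2/k,\qquad\theta_k:=\|u_k-u^*\|>0,
\end{equation}
whose states $\phi_k$ tend to $\phi^*$ in the norm in question. Since $\Jr(u)\ge\frac{b_3}2\|u\|^2$, the sequence $u_k$ is bounded in $L^2(Q)$. Under {\bf (C)}, the states therefore converge uniformly. Thus, in all cases, either {\bf (B)} holds or $\phi_k\to\phi^*$ in $L^\infty(Q)$. Put $h_k:=(u_k-u^*)/\theta_k$ and $y_k:=\phi_k-\phi^*$.

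\step{First step: a lower bound}
We use \eqref{keyB}, or \eqref{key} with $\eps=1$, then the embedding $V_0\subset L^4(\Omega)$, and then \eqref{energy}. For large $k$,
\[
\iQ q\,R(\phi^*,\phi_k)\le C\iQ\bigl(E(\phi^*,\phi_k)+|\nabla y_k|^2\bigr)\le C\bigl(\theta_k\|y_k\|+\|y_k\|^2\bigr).
\]
With \eqref{exp}, \eqref{contra} and Young's inequality, it follows for large $k$ that
\begin{equation}\label{garding}
\ell(\theta_kh_k)+\frac{b_3}4\theta_k^2\le C\|y_k\|^2 .
\end{equation}
The first term is nonnegative. Hence $\theta_k\to0$, and $\|y_k\|/\theta_k$ stays away from zero. By Theorem~\ref{quot}, a subsequence of $u_k$ is a convergent variation with some direction $h$ and a limit $\xi\ne0$. As $\CD(0)=\{0\}$, we have $h\ne0$.

\step{Second step: $h$ is critical}
The cone $C(u^*)$ is weakly closed, so $h\in C(u^*)$, and $\ell'(h)\ge0$ by Lemma~\ref{cone}. By \eqref{garding} and \eqref{lip},
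\[
\ell'(h_k)\le\ell(\theta_kh_k)/\theta_k\le C\theta_k .
\]
Weak lower semicontinuity gives $\ell'(h)\le0$. Thus $h\in C_{u^*}\setminus\{0\}$.

\step{Third step: contradiction}
From \eqref{exp}, \eqref{contra} and $\ell(\theta_kh_k)\ge0$ we obtain
\[
b_3\|h_k\|^2+b_1\|\xi_k\|^2+b_2\|\xi_k(T)\|_H^2-\frac2{\theta_k^2}\iQ q\,R(\phi^*,\phi_k)<\frac2k .
\]
The norm of $H$ is weakly lower semicontinuous on $X$. So Theorem~\ref{quot}(i) and Lemma~\ref{limit} give $\CQ(h,\xi)\le0$, contradicting \eqref{coerc}. The last assertion of the theorem follows from \eqref{lip}.
\end{proof}

\subsection{Second-order necessary optimality conditions}

\begin{theorem}\label{nec}
Let $\Uad\subset\dom\CS$, and let $u^*\in\Uad$ have a regular state and an adjoint state $q$. Assume that
\begin{enumerate}
\item[\rm(i)] either {\bf (B)} holds, or {\bf (C)} holds and both $q$ and $-q$ satisfy {\bf (H)};
\item[\rm(ii)] either $b_2=0$, or $\tau>0$ and $\phi^*$ is separated.
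\end{enumerate}
Suppose that \eqref{growth} holds with some $\zeta\ge0$ for all $u\in\Uad$ in an $L^2(Q)$-neighborhood of $u^*$. Then $u^*$ is stationary, and $\CQ(h,\xi)\ge2\zeta\|h\|^2$ for all $h\in C_{u^*}$ and $\xi\in\CD(h)$.
\end{theorem}

\begin{proof}
Under {\bf (C)}, convergence of admissible controls in $L^2(Q)$ implies uniform convergence of their states. Let $u\in\Uad$, and apply \eqref{exp} to $u^*+\theta(u-u^*)$. By Lemma~\ref{pointwise}, \eqref{lip} and (ii), all terms on the right except the first are $O(\theta^2)$. Convexity of $\ell$ gives $0\le\theta\ell(u-u^*)+O(\theta^2)$, so $u^*$ is stationary.

Now let $h\in C_{u^*}$, and let $\xi\in\CD(h)$ be attained with step sizes $\theta_k$. Consider the admissible variation $u^*+\theta_kh^{\theta_k}$ from Lemma~\ref{cone}. By Theorem~\ref{quot}(i) and (iii), a subsequence of it converges with the same limit $\xi$. We multiply \eqref{exp} by $2/\theta_k^2$ and use $\ell(\theta_kh^{\theta_k})=0$. By Lemma~\ref{limit} and Theorem~\ref{quot}(iv), the right-hand side tends to $\CQ(h,\xi)$. The left-hand side is at least $2\zeta\|h^{\theta_k}\|^2$, which tends to $2\zeta\|h\|^2$.
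\end{proof}

To summarize, we compare three properties of $u^*$:
\begin{enumerate}
\item[(a)] $u^*$ is stationary and satisfies \eqref{coerc};
\item[(b)] \eqref{growth} holds with some $\zeta>0$ for all $u\in\Uad$ with $\|\CS(u)-\phi^*\|$ small;
\item[(c)] \eqref{growth} holds with some $\zeta>0$ for all $u\in\Uad$ with $\|u-u^*\|$ small.
\end{enumerate}

\begin{corollary}[Viscous case]\label{visc}
Let $\tau>0$, $\gamma\ge0$, $w_0\in L^\infty(\Omega)$ and $u^*\in\Uad\cap L^\infty(Q)$. Suppose that $\underline u,\overline u$ are bounded, or that the system is filtered, or that $\phi_Q,\phi_\Omega$ are bounded. Then $u^*$ has a unique adjoint state, $\CD(h)=\{\xi^h\}$ for all $h\in L^2(Q)$, and {\rm(a)}, {\rm(b)}, {\rm(c)} are equivalent.
\end{corollary}

\begin{proof}
By Theorem~\ref{state}(ii), $\phi^*$ is separated. So Lemma~\ref{adjex} and Theorem~\ref{quot}(iv) apply, and $\pm q$ satisfy {\bf (H)}. In the first two cases {\bf (C)} holds by Theorem~\ref{state}, and in the third {\bf (B)} holds by Lemma~\ref{adjex}. Now use Theorem~\ref{main}, \eqref{lip} and Theorem~\ref{nec}.
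\end{proof}

The implication (a)$\Rightarrow$(c), for a filtered system with bounded $\underline u,\overline u$, is \cite[Thm.~4.8]{CST}.

\begin{corollary}[Nonviscous case]\label{nonvisc}
Let $\tau=0$, $d\le3$ and $f=f_{\log}$. Let the system be filtered, $w_0\in L^\infty(\Omega)$, and $u^*\in\Uad\cap L^\infty(Q)$. If $u^*$ has an adjoint state $q$ satisfying {\bf (H)}, then {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)}. If $-q$ also satisfies {\bf (H)} and $b_2=0$, the three properties are equivalent. The assumptions on $\pm q$ hold automatically if $d\le2$ and $b_2\phi_\Omega\in W$.
\end{corollary}

\begin{proof}
By Theorem~\ref{state}, $\phi^*$ is regular and {\bf (C)} holds, so Theorems~\ref{main} and~\ref{nec} apply. For $d\le2$ the state is separated. Since $\phi^*\in C^0([0,T];V)\cap L^\infty(0,T;W)$, we have $\phi^*(T)\in W$, and Lemma~\ref{adjex} provides $q$.
\end{proof}

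\subsection{A counterexample}

We finally show that {\bf (H)} cannot be removed from Theorem~\ref{main}, and that Corollary~\ref{visc} fails for $\tau=0$.

\begin{theorem}\label{counter}
Let $d\le3$, $\tau=0$, $\gamma\equiv0$, $f=f_{\log}$, $b_1,b_3>0$, $b_2=0$ and $\kappa\ge0$. There are $T>0$, data $\phi_0\in C_c^\infty(\Omega)$, $\phi_Q\in L^2(Q)$, $\underline u,\overline u\in L^\infty(Q)$ satisfying {\bf (A2)}--{\bf (A3)}, and a control $u^*\in\Uad\cap\dom\CS$ with the following properties.
\begin{enumerate}
\item[\rm(i)] The state $\phi^*$ is regular, and $|\phi^*|=1$ at exactly one point of $\overline Q$.
\item[\rm(ii)] There is a unique adjoint state, $u^*$ is stationary, and $C_{u^*}=\{0\}$. In particular, \eqref{coerc} holds.
\item[\rm(iii)] There are $u_k\in\Uad\cap\dom\CS$ with $\Jr(u_k)<\Jr(u^*)$ such that $u_k\to u^*$ and $\CS(u_k)\to\phi^*$ in $L^\infty(Q)$.
\end{enumerate}
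\end{theorem}

\begin{proof}
We may assume $0\in\Omega$. We use the backward time $s:=T-t$, set $\varrho:=|x|+s^{1/4}$, and denote by $B_\rho$ the ball of radius $\rho$ about $0$. A function $\Phi(x,s)$ is \emph{homogeneous of degree} $j$ if $\Phi(\rho x,\rho^4s)=\rho^j\Phi(x,s)$ for all $\rho>0$.

\step{First step: the state}
Choose a radial $M\in C^\infty(\R^d)$ with $M(x)=|x|^2$ for $|x|\le\frac12$ and $M(x)=-2\ln|x|$ for $|x|\ge1$. Put
\[
\mu_0(x,s):=c_1\Bigl(M(s^{-1/4}x)-\frac12\ln s\Bigr),\qquad\Psi_0(x,s):=\int_0^s\Delta\mu_0(x,s')\,ds' .
\]
Then $|\nabla\mu_0|\le Cs^{-1/4}$ and $|\Delta\mu_0|\le Cs^{-1/2}$, and $\Psi_0$ is radial and homogeneous of degree two. For $s\le|x|^4$ we have $\mu_0=-2c_1\ln|x|$, so $\Psi_0$ is smooth for $x\ne0$, $s\ge0$. For $s\ge16|x|^4$ we have $\Delta\mu_0=2dc_1s^{-1/2}$. By homogeneity, $\Psi_0=4dc_1\sqrt s+c|x|^2$ there, with some $c\in\R$.

Thus $\Psi_0$ is smooth on $\{\varrho>0\}$ and positive on the axis $x=0$, $s>0$. Since $\{\varrho=1\}$ is compact, we can fix $a_0>0$ so large that
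\[
\Psi:=\Psi_0+a_0|x|^2\quad\text{satisfies}\quad C^{-1}\varrho^2\le\Psi\le C\varrho^2 .
\]
Choose $r_0>0$ with $\overline B_{2r_0}\subset\Omega$ and $8a_0r_0^2\le1$. Let $\chi\in C_c^\infty(B_{2r_0})$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_{r_0}$. We define
\[
\phi^*:=\chi\,(1-a_0|x|^2)-\int_0^s\Delta(\chi\mu_0)\,ds',\qquad\mu^*:=\chi\mu_0-m_*,\qquad u^*:=-\Delta\phi^*+f'(\phi^*)-\mu^*,
\]
with a constant $m_*$ fixed below. Then $\dt\phi^*=\Delta\mu^*$, and $\phi^*=1-\Psi$ for $x\in B_{r_0}$. The integral is $O(\sqrt T)$ uniformly. For small $T$ we thus have $-\frac12\le\phi^*<1$ on $\overline Q$, except at $(x,t)=(0,T)$, where $\phi^*=1$. Let $\phi_0$ be the value of $\phi^*$ at $t=0$.

By \eqref{pi}, we have in $B_{r_0}$
\[
u^*=\Delta\Psi-(c_1\ln\Psi+\mu_0)+\pi(1-\Psi)+m_* .
\]
The first two terms are homogeneous of degree zero and smooth on $\{\varrho>0\}$. Hence $u^*$ is bounded in $Q$, and
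\begin{equation}\label{symbol}
|\partial_x^\alpha\partial_s^ju^*|\le C_{\alpha,j}\,\varrho^{-|\alpha|-4j},\qquad|f''(\phi^*)|\le C\varrho^{-2}.
\end{equation}
We fix $m_*$ so that $u^*\ge2$. The bounds above show that $(\phi^*,\mu^*)$ is a solution for the control $u^*$, and (i) holds.

\step{Second step: a perturbation at scale $\rho$}
Let $\eta\in(0,1]$, $Z:=B_1\times(1,2)$ and $P:=(0,\frac32)$. For $Y\in C_c^\infty(Z)$ with $|\Delta Y|\le\Psi/2$, put
\[
\sigma:=1+\frac{\Delta Y}\Psi,\qquad D:=c_1(\sigma-1-\ln\sigma),\qquad F:=\Delta^2Y-\partial_sY-c_1\ln\sigma .
\]
We choose $Y$ so that
\begin{equation}\label{profile}
\max|F|<\eta\quad\text{and}\quad0<F(P)<D(P).
\end{equation}
To do so, fix $Y^1\in C_c^\infty(Z)$ with $Y^1(P)=1$ and $\Delta Y^1(P)\ne0$, and take $Y=(\eps+a_1(s-\frac32))Y^1$ with small $\eps>0$. Then $D(P)>0$ and $F(P)+a_1$ do not depend on $a_1$. So we can achieve $F(P)=D(P)/2$ with $a_1=O(\eps)$, and \eqref{profile} follows for small $\eps$.

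Write $\Phi_\rho(x,s):=\Phi(x/\rho,s/\rho^4)$. For small $\rho$ let
\[
\phi^\rho:=\phi^*-\rho^2(\Delta Y)_\rho,\qquad\mu^\rho:=\mu^*+(\partial_sY)_\rho .
\]
Then $\dt\phi^\rho=\Delta\mu^\rho$, and $1-\phi^\rho=\Psi\sigma_\rho$ in $B_{r_0}$. Thus $\phi^\rho=\CS(u^*+h^\rho)$, where, uniformly in $Q$,
\begin{equation}\label{hrho}
h^\rho=F_\rho+\pi(\phi^\rho)-\pi(\phi^*)=F_\rho+O(\rho^2),\qquad R^\rho:=R(\phi^*,\phi^\rho)=D_\rho+O(\rho^4).
\end{equation}
Both $h^\rho$ and $R^\rho$ vanish outside $\supp Y_\rho$.

Choose $0\le\omega\in C_c^\infty(Z)$, $\omega\not\equiv0$, supported in $\{0<F<D\}$. For $A>0$ put
\[
I^\rho:=\iQ(1+A\omega_\rho)h^\rho(h^\rho-R^\rho)+\iQ(b_3u^*+\kappa)R^\rho+\frac{b_3}2\|h^\rho\|^2+\frac{b_1}2\|\phi^\rho-\phi^*\|^2 .
\]
By \eqref{hrho}, with some $C_0$ independent of $A$,
\[
\limsup_{\rho\to0}\rho^{-d-4}I^\rho\le C_0+A\iint_Z\omega F(F-D).
\]
The last integral is negative. We fix $A$ so large that $I^\rho<0$ for all small $\rho$.

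\step{Third step: an adjoint state at scale $\rho$}
Take $\Theta\in C_c^\infty(Z)$ with $\Theta=1$ on $\supp Y$. Let $l_0:=1$ and $l_i(x):=x_i$ for $1\le i\le d$. Choose $\chi_0,\dots,\chi_d\in C_c^\infty(B_2\setminus\overline B_1)$ with $\int\chi_il_j=\delta_{ij}$. We set
\[
\tilde q^\rho:=(1+A\omega_\rho)h^\rho-(b_3u^*+\kappa)\Theta_\rho,\qquad q^\rho:=\tilde q^\rho-\sum_{i=0}^d(\chi_i)_\rho\,\rho^{-d}\int_\Omega\tilde q^\rho\,(l_i)_\rho .
\]
Then $q^\rho\in C_c^\infty(B_{2\rho}\times(\rho^4,2\rho^4))$ is orthogonal to the affine functions at each time, and
\begin{equation}\label{match}
q^\rho+b_3u^*+\kappa=(1+A\omega_\rho)h^\rho\quad\text{on }\supp Y_\rho .
\end{equation}
By \eqref{symbol} and the formula for $h^\rho$, we have $|\partial_x^\alpha\partial_s^jq^\rho|\le C_{\alpha,j,\eta}\,\rho^{-|\alpha|-4j}$.

Suppose that $g\in H$ is supported in $B_{2\rho}$ and orthogonal to the affine functions. Poincar\'e's inequality on $B_{2\rho}$ gives, for $z\in H$ of mean zero,
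\[
|(\CN g,z)|=|(g,\CN z)|\le C\rho^2\|g\|_H\|\CN z\|_{W}\le C\rho^2\|g\|_H\|z\|_H .
\]
We apply this to $g=\dt q^\rho$. With $g^\rho:=-\CN\dt q^\rho-\Delta q^\rho+f''(\phi^*)q^\rho$, it follows that
\begin{equation}\label{small}
\|g^\rho\|+\|f''(\phi^*)q^\rho\|+\|q^\rho\|_{L^2(0,T;V)}+\|q^\rho\|_{L^\infty(0,T;H)}\le C_\eta\,\rho^{d/2}.
\end{equation}

\step{Fourth step: conclusion}
We carry out the last two steps with $\eta=1/k$ and some $\rho=\rho_k$, and call the results $\phi_k,h_k,I_k,q_k,g_k$. We choose $\rho_k\le\rho_{k-1}/2$ so small that $I_k<0$, that $|h_k|\le1/k$ and $|\phi_k-\phi^*|\le1/k$, and that the right-hand side of \eqref{small} is at most $2^{-k}$. The intervals $(\rho_k^4,2\rho_k^4)$ are disjoint. Define
\[
q:=\sum_kq_k,\qquad\phi_Q:=\phi^*-\frac1{b_1}\sum_kg_k\in L^2(Q).
\]
Each $q_k$ satisfies \eqref{adj} with $g_k$ in place of $g_Q$ and with $g_\Omega=0$. By \eqref{small}, $q$ is an adjoint state.

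To see that it is unique, let $\hat q$ be the difference of two adjoint states. Testing \eqref{adj} with products of a function of time and some $z\in W\cap V_0$, we see that $(\hat q(t),z)_X\to0$ as $t\to T$. Since $\hat q$ is bounded in $H$, compactness gives $\|\hat q(t)\|_X\to0$. On $[0,T)$ the energy identity holds, and $\beta'\ge0$ yields $\|\hat q(t)\|_X\le C\|\hat q(t')\|_X$ for $t<t'<T$. Hence $\hat q=0$.

Here $r=q$. With $\Lambda:=q+b_3u^*+\kappa$, we choose the bounds
\[
\underline u:=u^*-{\bf1}_{\{\Lambda<0\}},\qquad\overline u:=u^*+{\bf1}_{\{\Lambda>0\}} .
\]
All admissible controls are positive, so $\ell(u-u^*)=\iQ\Lambda(u-u^*)\ge0$ for $u\in\Uad$. Any $h\in C(u^*)$ satisfies $\Lambda h\ge0$ and vanishes on $\{\Lambda=0\}$. Since $\ell'(h)=\iQ\Lambda h$, we get $C_{u^*}=\{0\}$. This proves (ii).

By \eqref{match}, $h_k$ has the sign of $\Lambda$ wherever it is nonzero. Therefore $u_k:=u^*+h_k\in\Uad$. Inserting \eqref{match} in \eqref{exp}, we find $\Jr(u_k)-\Jr(u^*)=I_k<0$. This proves (iii).
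\end{proof}

\begin{remark}
The same state shows that Theorem~\ref{main} does cover controls whose states are not separated. Take any $q\in C_c^\infty(\Omega\times[0,T])$ of mean zero in space, with $q(T)=0$ and $q\le0$ near $(x,t)=(0,T)$. Put
\[
\phi_Q:=\phi^*-b_1^{-1}\bigl(-\CN\dt q-\Delta q+f''(\phi^*)q\bigr),
\]
which lies in $L^2(Q)$ by \eqref{symbol}, and define the bounds as in the fourth step. Then $u^*$ is stationary with $C_{u^*}=\{0\}$, and now {\bf (H)} holds. So \eqref{growth} is valid for all admissible controls whose states are uniformly close to $\phi^*$.
\end{remark}

\end{document}
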